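# The price of local bias: sharp communication bounds for distributed PCA through the phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate of one-round distributed principal component analysis (PCA) for Gaussian data with one spike and identity bulk, when the dimension $p$ is proportional to the local sample sizes. The spike may lie above, below or arbitrarily close to the local phase transition. Up to constant factors, a message of $B\ge p$ bits is worth exactly as much as the top $B/p$ local eigenvectors. With $m$ identical machines and shared randomness, the minimax squared error is of order $\min\{1,1/(m\Theta)\}$, where $\Theta$ is the expected squared projection of the population eigenvector on those sample eigenvectors. We also find the order of $\Theta$ throughout the transition, without logarithmic losses. At the critical spike, and for $p\le B\le p^2$, consistency is possible if and only if $m\gg(p^2/B)^{1/3}$. Constant accuracy there costs of order $p^{4/3}$ bits in total. The lower bound covers arbitrary messages, so it limits what any one-round bias correction can achieve. It comes from a transport inequality on the rotation group.

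## 1 Introduction

When a data set is too large or too dispersed to be pooled, its principal components must be computed from summaries of its parts. The usual summary is a short list of local eigenvectors. In high dimension these point away from their population counterparts. It is then natural to ask whether the resulting loss can be avoided, by correcting the eigenvectors or by sending something else.

We consider samples split across $m$ machines. Machine $\ell$ holds $n_\ell\asymp p$ Gaussian observations with covariance matrix $\Sigma=I_p+(\lambda-1)uu^\top$ and sends one message to a server. The server returns a unit vector $\check u$, with error
$$\rho=\|\check u\check u^\top-uu^\top\|_F .$$

Garber et al. (2017) and Fan et al. (2019) analyzed the aggregation of local eigenvectors when these are already accurate. In the proportional regime their accuracy is governed by the margin
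$$\delta_\ell=1-\frac{p/n_\ell}{(\lambda-1)^2}. \tag{1}$$
For a fixed margin, the leading sample eigenvector has a nonzero limiting overlap with $u$ exactly when the margin is positive (Baik et al., 2005; Paul, 2007). Li, Li, Wang, Yin and Zhu (2025), cited below as Li et al. (2025), estimate this overlap on each machine and divide it out before aggregating. They prove consistency as $m\to\infty$ for general bulk spectra and six finite moments. In our model, their Assumption 3 keeps every $\delta_\ell$ above a constant $d_0>0$. For a fixed positive margin $\delta$, Li, Zhang and Zhou (2025) show that averaging the local projections has $1/\delta$ times the asymptotic risk of pooled PCA.

These results concern particular estimators. They do not say how far the margin assumption can be relaxed, or whether a better message would remove the factor $1/\delta$. General lower bounds under communication constraints come from strong data processing inequalities (Zhang et al., 2013; Braverman et al., 2016) or from Fisher information (Barnes et al., 2020). Related bounds are known for worst-case low-rank approximation (Boutsidis et al., 2016), tensor PCA (Dudeja and Hsu, 2024) and covariance estimation with split features (Rahmani et al., 2025). We know of no bound that resolves the neighborhood of the local transition.

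In this paper we answer both questions. For identical machines with margin $\delta$ that send $B$ bits each, where $p\le B\le p^2$, we prove
$$\inf_{\text{protocols}}\ \sup_u\ \mathbb E\rho^2\asymp\min\Big\{1,\frac{m_*}{m}\Big\},\qquad
m_*=\begin{cases}1/\delta,&\delta>(B/p^2)^{1/3},\\ (p^2/B)^{1/3},&|\delta|\le (B/p^2)^{1/3},\\ p^2\delta^2/B,&\delta<-(B/p^2)^{1/3}.\end{cases} \tag{2}$$
The protocols may use shared randomness, and the constants are uniform in $\delta$, $B$ and $m$. Thus the factor $1/\delta$ cannot be removed until messages have about $p^2\delta^3$ bits. On the other hand, consistency needs no positive margin: at $\delta=0$ it suffices that $m\gg p^{1/3}$ machines send $p$ bits each.

Formula (2) has two independent ingredients. The first says that no message of $kp$ bits is more useful, beyond a constant factor, than the top $k$ local eigenvectors. Its proof does not refer to the phase transition. The second computes how much of $u$ these eigenvectors capture.

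Section 2 describes the model and the quantity that measures local bias. Section 3 gives an algorithm that attains the optimal rate, and Section 4 states the theorems. All proofs are in the Supplementary Material that follows.

## 2 Preliminaries on the spiked model

### 2.1 Notation

Machine $\ell$ has a data matrix $X^{(\ell)}\in\mathbb R^{p\times n_\ell}$ and a sample covariance matrix $S^{(\ell)}=X^{(\ell)}X^{(\ell)\top}/n_\ell$. Its eigenvalues are $\hat\lambda^{(\ell)}_1\ge\dots\ge\hat\lambda^{(\ell)}_p$, with orthonormal eigenvectors $\hat u^{(\ell)}_1,\dots,\hat u^{(\ell)}_p$. Signs, and the basis of the kernel if there is one, are chosen uniformly at random.

We write $\|\cdot\|$ for the Euclidean and operator norms, $x_+=\max(x,0)$ and $P_u^\perp=I-uu^\top$. Unless stated otherwise, the positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $c_0$ in Assumption 2 below.

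### 2.2 One-round protocols

All parties have access to a random variable $\omega$ that is independent of the data. Machine $\ell$ sends $M_\ell\in\{0,1\}^{B_\ell}$, a measurable function of $(X^{(\ell)},\omega)$. The estimator $\check u$ is a measurable function of $(M_1,\dots,M_m,\omega)$. These functions may depend on $\lambda$, and computation is unrestricted. The minimax risk over all such protocols is
$$\mathcal R=\inf\ \sup_{\|u\|=1}\mathbb E\rho^2 .$$

### 2.3 Bias of eigenvectors

Define the *overlap profile* of machine $\ell$ by
$$\Theta_\ell(k)=\sum_{j=1}^k\mathbb E\big(u^\top\hat u_j^{(\ell)}\big)^2,\qquad k=0,1,\dots,p. \tag{3}$$
Extend it by linear interpolation, and put $\Theta_\ell(t)=1$ for $t\ge p$. By rotation invariance it does not depend on $u$.

The first value, $\vartheta_\ell^2=\Theta_\ell(1)$, is the bias factor that Li et al. (2025) estimate and correct for. The minimax risk will be expressed through
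$$\mathcal T=\sum_{\ell=1}^m\Theta_\ell(B_\ell/p). \tag{4}$$

## 3 Algorithm

Suppose that $B_\ell\ge p$, and let $k_\ell=\min\{\lfloor B_\ell/p\rfloor,\lfloor p/2\rfloor\}$. The shared randomness consists of independent Haar orthogonal matrices $V_1,\dots,V_m$.

**Algorithm 1.**

- **Stage 1: Local PCA.** Machine $\ell$ computes $\hat U_\ell=(\hat u_1^{(\ell)},\dots,\hat u_{k_\ell}^{(\ell)})$.
- **Stage 2: Quantization.** It sends the $pk_\ell$ signs of the entries of $V_\ell^\top\hat U_\ell$.
- **Stage 3: Aggregation.** The server forms the orthogonal projection $\Pi_\ell$ onto the column space of $V_\ell\,\mathrm{sign}(V_\ell^\top\hat U_\ell)$. It returns a leading unit eigenvector $\check u$ of $\sum_\ell\Pi_\ell$.

The algorithm needs neither $\lambda$ nor any correction factor, and its components are familiar. Stage 3 is the projection averaging of Fan et al. (2019). Sending additional eigenvectors was considered by Bhaskara and Wijewardena (2019). Taking signs after a random rotation is the quantizer of Vargaftik et al. (2021).

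## 4 Minimax properties

### 4.1 A lower bound for arbitrary messages

**Assumption 1.** The observations are independent $N(0,\Sigma)$ vectors, where $\Sigma=I_p+(\lambda-1)uu^\top$ and $\|u\|=1$.

**Assumption 2.** For a constant $c_0>1$, the numbers $\lambda-1$ and $p/n_1,\dots,p/n_m$ lie in $[1/c_0,c_0]$. The dimension $p$ exceeds a constant that depends only on $c_0$.

**Remark 1.** The spike may vary with $p$. The margins may have either sign and may be arbitrarily close to zero. The number of machines is unrestricted.

**Theorem 1.** *Under Assumptions 1 and 2, let $u$ be uniform on the unit sphere. For all message lengths, every one-round protocol satisfies*
$$\mathbb E(\check u^\top u)^2\le\max\Big\{\frac2p,\ \frac{C\mathcal T}{1+C\mathcal T}\Big\},$$
*even if the server is also given all local eigenvalues. Consequently $\mathcal R\ge\min\{1,\,2/(1+C\mathcal T)\}$.*

As in Barnes et al. (2020), we bound the Fisher information of a message and apply a van Trees argument. A bound that is uniform in $u$ would miss the transition, because a message can be designed for one particular direction. We therefore bound the average over $u$.

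The idea is as follows. Conditioning on $B$ bits moves the law of the local eigenbasis by $O(B/p)$ in squared transport distance. This is enough to displace about $B/p$ eigenvectors. Displacing an eigenvector changes the posterior of $u$ by at most a multiple of its expected squared overlap with $u$, and the top eigenvectors have the largest overlaps. Transport inequalities were used earlier to prove linear strong data processing inequalities (Raginsky, 2016; Braverman et al., 2016). Here the bound is nonlinear in $B$, which is what produces the cube root in (2).

**Remark 2.** The lower bound extends to $K$ spikes $\lambda_1>\dots>\lambda_K>1$, with $\rho$ the Frobenius distance between rank-$K$ projections. Fix the first $K-1$ eigenvectors to be coordinate vectors. Those coordinates of the data can be simulated from $\omega$, and the others follow Assumption 1 in dimension $p-K+1$ with spike $\lambda_K$. The corresponding block of the estimated projection is within $\rho$ of $u_Ku_K^\top$, so the rank-one projection nearest to it is within $2\rho$. Theorem 1 applies to that estimator.

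### 4.2 Optimality of local eigenvectors

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $B_\ell\ge p$ for every $\ell$. Then Algorithm 1 satisfies $\mathbb E\rho^2\lesssim\min\{1,1/\mathcal T\}$ for every $u$. Hence*
$$\mathcal R\asymp\min\{1,1/\mathcal T\}.$$

The same arguments apply when the leading eigenvectors are sent with infinite precision.

**Theorem 3.** *Under Assumptions 1 and 2, consider the estimators that are functions of all local eigenvalues and of the projections $\hat u_1^{(\ell)}\hat u_1^{(\ell)\top}$, $1\le\ell\le m$. Their minimax risk is of order*
$$\min\Big\{1,\ \Big(\sum_{\ell=1}^m\vartheta_\ell^2\Big)^{-1}\Big\}.$$
*This order is attained by the leading eigenvector of the unweighted average of the projections.*

**Remark 3.** For one spike, this class contains the debiased covariance-based estimator of Li et al. (2025). Their consistency theorem for sparse eigenvectors and fixed $m$ is not contradicted, since our hard instances are dense. Indeed, the uniform measure of $\{\|u\|_\infty>p^{-1/4}\}$ is at most $2pe^{-\sqrt p/2}$, while our lower bounds are at least $c/m$. So for $m=O(p)$ they remain valid over eigenvectors that have no strong coordinates.

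### 4.3 Rates through the phase transition

**Theorem 4.** *Under Assumptions 1 and 2, uniformly in $1\le k\le p$,*
$$\Theta_\ell(k)\asymp(\delta_\ell)_++\frac{k/p}{\delta_\ell^2+(k/p)^{2/3}}. \tag{5}$$

The scales in (5) were identified by Bloemendal et al. (2016), who also observed that sample eigenvectors carry information about subcritical spikes. Their bounds hold for general entry distributions but lose factors $p^\varepsilon$ near the transition. We give a direct Gaussian proof of a two-sided estimate in expectation without this loss.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that all machines have the same sample size, with margin $\delta$ and bias factor $\vartheta^2$.*

*(a) If each sends $B$ bits and $p\le B\le p^2$, then (2) holds. In particular, $\mathcal R\to0$ if and only if $m/m_*\to\infty$.*

*(b) In the setting of (a), let $m\to\infty$. Then $\mathcal R=O(1/m)$ if and only if $\delta_++B/p^2$ is bounded away from zero.*

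*(c) Let $0<\varepsilon<1$. If $m$ and the message lengths may be chosen freely, the least total number of bits for which $\mathcal R\le\varepsilon$ is of order $p/(\varepsilon\vartheta^2)$. For $|\delta|\le p^{-1/3}$ this is of order $p^{4/3}/\varepsilon$.*

Parts (a) and (b) describe the role of the assumption $\delta>d_0$. With messages of $o(p^2)$ bits, it is necessary for the rate $1/m$. For consistency with messages of $p$ bits, it can be replaced by $m\vartheta^2\to\infty$, and by nothing weaker.

**Remark 4.** The lower bounds hold for any larger model that contains ours. The matching upper bounds are proved only for one spike, identity bulk and Gaussian data. We do not claim that Theorem 1 is sharp for messages shorter than $p$ bits.

---

# SUPPLEMENTARY MATERIAL

We omit the index $\ell$ when discussing a single machine, and write $w_j=(u^\top\hat u_j)^2$. We use the following published results.

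**(F1)** If $Z$ is an $r\times n$ standard Gaussian matrix, then $\mathbb P(\|Z\|>\sqrt n+\sqrt r+t)\le e^{-t^2/2}$ for $t\ge0$ (Davidson and Szarek, 2001). Hence, for a suitable $C$, we have $\mathbb E\hat\lambda_1^2\le C$ and $\mathbb E[\hat\lambda_1^3;\hat\lambda_1>C]\le1/p$.

**(F2)** If moreover $r\asymp n$, then $\mathbb P\big(\|Z\|^2>(\sqrt n+\sqrt r)^2(1+t)\big)\le Ce^{-cnt^{3/2}}$ for $0<t\le1$ (Ledoux and Rider, 2010).

**(F3)** A random matrix $O\in SO(p)$, $p\ge3$, with law $\mu$ can be coupled with a Haar matrix $O'\in SO(p)$ so that
$$\mathbb E\|O-O'\|_F^2\le\frac{8}{p-2}\,\mathrm{KL}(\mu\,\|\,\mathrm{Haar}).$$
This is Talagrand's transport inequality. It follows from the Ricci curvature $(p-2)/4$ of $SO(p)$ and the Bakry–Émery criterion (Anderson et al., 2010, Section 4.4 and Appendix F), together with Otto and Villani (2000).

**(F4)** If $A,N$ are symmetric and the two largest eigenvalues of $A$ differ by $\beta>0$, then the sine of the angle between leading eigenvectors of $A$ and $A+N$ is at most $2\|N\|/\beta$ (Yu et al., 2015).

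## S1 The local posterior

Let $u$ have the uniform law $\sigma$ on the sphere, and put $\kappa=n(1-1/\lambda)/2\asymp p$. The density of $X$ given $u$ is a constant, independent of $u$, times $\exp(-n\,\mathrm{tr}S/2+\kappa u^\top Su)$. The posterior of $u$ is therefore
$$\nu_S(dv)\propto e^{\kappa v^\top Sv}\sigma(dv).$$

Write $S=O\Lambda O^\top$ with $\Lambda=\mathrm{diag}(\hat\lambda_1,\dots,\hat\lambda_p)$, drawing $O=(o_1,\dots,o_p)$ uniformly from the matrices in $SO(p)$ that satisfy this equation. The marginal law of $S$ is rotation invariant, so $O$ is Haar distributed and independent of $\Lambda$. The normalizing constant of $\nu_S$ depends only on $\Lambda$. Define
$$\gamma_j=\int v_j^2\,\nu_\Lambda(dv),\qquad \Theta^\Lambda(t)=\max\Big\{\sum_j\gamma_jx_j:\ 0\le x_j\le1,\ \sum_jx_j\le t\Big\}. \tag{6}$$
By sign symmetry,
$$\int vv^\top\nu_S(dv)=\sum_j\gamma_jo_jo_j^\top. \tag{7}$$
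In particular $\mathbb E[w_j\mid\Lambda]=\gamma_j$. This also holds for fixed $u$, since the law of $(\Lambda,w_1,\dots,w_p)$ does not depend on $u$.

**Lemma 1.** *We have $\Theta(t)=\mathbb E\,\Theta^\Lambda(t)$. Both $\Theta$ and $\Theta^\Lambda$ are concave and nondecreasing, and both satisfy*
$$\min\{t/p,1\}\le\Theta(t)\le\min\{t\,\Theta(1),1\},\qquad\Theta(rt)\le r\,\Theta(t)\quad(r\ge1). \tag{8}$$
*Moreover, $\Theta(k)-k/p\gtrsim\Theta(k)$ for $k\le p/2$.*

*Proof.* Let $i<j$, and let $\tilde v$ be $v$ with coordinates $i$ and $j$ exchanged. Then $\gamma_i-\gamma_j$ is a positive multiple of
$$\int(v_i^2-v_j^2)\big(e^{\kappa v^\top\Lambda v}-e^{\kappa\tilde v^\top\Lambda\tilde v}\big)\sigma(dv).$$
The integrand is nonnegative, because $v^\top\Lambda v-\tilde v^\top\Lambda\tilde v=(\hat\lambda_i-\hat\lambda_j)(v_i^2-v_j^2)$. Thus the $\gamma_j$ are nonincreasing. They sum to one, and $\Theta^\Lambda$ linearly interpolates their partial sums. This proves everything except the last assertion.

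The function $\phi(t)=\Theta^\Lambda(t)-t/p$ is concave on $[0,p]$ with values in $[0,1]$. Hence
$$\sum_j(\gamma_j-1/p)_+=\max\phi\le2\phi(p/2).$$
Since $\mathbb Eu^\top Su=\lambda$ and $\mathbb E\,\mathrm{tr}S=p+\lambda-1$,
$$(\lambda-1)\Big(1-\frac1p\Big)=\mathbb E\sum_j\Big(\gamma_j-\frac1p\Big)\hat\lambda_j\le2\,\mathbb E\big[\hat\lambda_1\phi(p/2)\big]\le C\big(\mathbb E\phi(p/2)\big)^{1/2}.$$
So $\Theta(p/2)\ge(1+c)/2$. Concavity then gives $\Theta(k)\ge(1+c)k/p$ for $k\le p/2$. ∎

## S2 The information carried by a message

Keep $u$ uniform. Let $M$ be a random variable that is conditionally independent of $u$ given $(\Lambda,O)$. Every function of $(X,O)$ has this property. Set
$$\xi=\mathbb E\big[P_u^\perp Su\ \big|\ u,M,\Lambda\big].$$

**Lemma 2.** *Let $r\ge0$. Suppose that, conditionally on almost every $\Lambda$, the pair $(O,M)$ can be coupled with a Haar matrix $O'\in SO(p)$ that is independent of $M$ and satisfies $\mathbb E[\|O-O'\|_F^2\mid\Lambda]\le r$. Then $\mathbb E\|\xi\|^2\lesssim\Theta(r)$.*

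*Proof.* Until the last step, all probabilities and expectations are conditional on $\Lambda$. Construct $O'$ from $(O,M)$ using fresh randomness, so that $u$ still has law $\nu_S$ given $(M,O,O')$. Put
$$S'=O'\Lambda O'^\top,\qquad Q_{ij}=o_i^\top o_j',\qquad\tau=\sum_i\gamma_i\,\mathbb E(1-Q_{ii}^2).$$
Since $0\le1-Q_{ii}^2\le\min\{1,\|o_i-o_i'\|^2\}$, definition (6) gives
$$\tau\le\Theta^\Lambda(r). \tag{9}$$

*Step 1: comparison of $S$ and $S'$.* By (7),
$$\mathbb E\|(S-S')u\|^2=\mathbb E\sum_{i,j}\gamma_iQ_{ij}^2(\hat\lambda_i-\hat\lambda_j)^2\le\hat\lambda_1^2\tau. \tag{10}$$
Here the terms with $j=i$ vanish, and $\sum_{j\ne i}Q_{ij}^2=1-Q_{ii}^2$.

Let $\mathbb P'$ be the law under which $(M,O,O')$ is unchanged and $u$ is drawn from $\nu_{S'}$. The measures $\nu_S$ and $\nu_{S'}$ have the same normalizing constant. Therefore
$$\mathrm{KL}(\mathbb P\|\mathbb P')=\kappa\,\mathbb E\,u^\top(S-S')u=\kappa\,\mathbb E\sum_{i,j}\gamma_iQ_{ij}^2(\hat\lambda_i-\hat\lambda_j)\le\kappa\hat\lambda_1\tau. \tag{11}$$

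*Step 2: change of measure.* Under $\mathbb P'$, the pair $(u,S')$ is independent of $M$, and its law is invariant under simultaneous rotation. So, given $(u,M)$, the vector $P_u^\perp S'u$ is spherically symmetric in $u^\perp$. Its length is at most $\hat\lambda_1$.

A uniform unit vector $\theta\in\mathbb R^{p-1}$ satisfies $\mathbb Ee^{x^\top\theta}\le e^{\|x\|^2/(2(p-1))}$. Regard $\xi$ as a fixed bounded function of $(u,M)$ with values in $u^\perp$. For every $t>0$ we obtain
$$\mathbb E'\exp\Big(t\,\xi^\top S'u-\frac{t^2\hat\lambda_1^2\|\xi\|^2}{2(p-1)}\Big)\le1.$$
Write $J=\mathbb E\|\xi\|^2$. Apply the entropy inequality $\mathbb EF\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log\mathbb E'e^F$ to this exponent, use (11), and optimize over $t$. This gives
$$\mathbb E\,\xi^\top S'u\le\hat\lambda_1\Big(\frac{2\kappa\hat\lambda_1\tau J}{p-1}\Big)^{1/2}. \tag{12}$$

*Step 3: conclusion.* By the definition of $\xi$,
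$$J=\mathbb E\,\xi^\top Su=\mathbb E\,\xi^\top(S-S')u+\mathbb E\,\xi^\top S'u.$$
Bound the first term by Cauchy–Schwarz and (10), and the second by (12). With (9), we get
$$J\lesssim(\hat\lambda_1^2+\hat\lambda_1^3)\,\Theta^\Lambda(r).$$
Now average over $\Lambda$. By (F1) and (8), the result is at most a constant times $\Theta(r)+\min\{r,1\}/p\le2\Theta(r)$. ∎

**Lemma 3.** *If $M$ takes at most $2^B$ values, then $\mathbb E\|\xi\|^2\lesssim\Theta(B/p)$. If $M=o_1$, then $\mathbb E\|\xi\|^2\lesssim\vartheta^2$.*

*Proof.* Condition on $\Lambda$. In the first case, the law of $O$ given $M=a$ has density at most $1/\mathbb P(M=a\mid\Lambda)$ with respect to Haar measure. Its divergence from Haar measure, averaged over $a$, is thus at most the conditional entropy of $M$, which is at most $B\log2$. Apply (F3) separately for each $a$. The resulting $O'$ is Haar given each value of $M$, hence independent of $M$. Lemma 2 applies with $r=12B/p$.

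In the second case, draw an independent uniform unit vector $o_1'$. Let $V$ be the rotation of the plane spanned by $o_1$ and $o_1'$ that takes $o_1$ to $o_1'$, and put $O'=VO$. Given $(o_1,o_1')$, the matrix $O'$ is uniform among rotations with first column $o_1'$. It is therefore Haar and independent of $o_1$. Since $\|O-O'\|_F^2=\|I-V\|_F^2\le8$, Lemma 2 applies with $r=8$.

In both cases (8) finishes the proof. ∎

## S3 Proof of Theorem 1

It suffices to prove the bound for each fixed value of $\omega$. Let $\mathcal M=(M_\ell,\Lambda_\ell)_{\ell\le m}$, and let $\check u$ be any function of $\mathcal M$. Put $t(u)=(\check u^\top u)^2$ and $\bar t=\mathbb Et(u)$. The spherical gradient and Laplacian of $t$ satisfy
$$\|\nabla t\|^2=4t(1-t),\qquad\Delta t=2-2pt.$$

Given all the data, $u$ has density proportional to $\exp(\sum_\ell\kappa_\ell u^\top S^{(\ell)}u)$. Integration by parts on the sphere yields
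$$2(p\bar t-1)=\mathbb E\Big\langle\nabla t,\ \sum_\ell2\kappa_\ell P_u^\perp S^{(\ell)}u\Big\rangle=\mathbb E\Big\langle\nabla t,\ \sum_\ell2\kappa_\ell\xi_\ell\Big\rangle.$$
The second equality holds because $\nabla t$ is a function of $(u,\mathcal M)$ and the machines are independent given $u$.

Given $u$, the vectors $\xi_\ell$ are independent with mean $P_u^\perp\Sigma u=0$. Cauchy–Schwarz, Jensen's inequality and Lemma 3 now give
$$(p\bar t-1)^2\le\bar t(1-\bar t)\sum_\ell4\kappa_\ell^2\,\mathbb E\|\xi_\ell\|^2\lesssim\bar t(1-\bar t)\,p^2\mathcal T. \tag{13}$$
If $\bar t\ge2/p$, the left side is at least $p^2\bar t^2/4$, and so $\bar t\le C\mathcal T(1-\bar t)$. This is the first assertion. The second follows from $\mathbb E\rho^2=2(1-\bar t)$ and $p\ge4$. ∎

## S4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Fix $u$. Since $k_\ell\ge\min\{B_\ell/p,p\}/3$, inequality (8) gives
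$$\sum_\ell\Theta_\ell(k_\ell)\asymp\mathcal T,\qquad \bar k:=\sum_\ell k_\ell\le p\mathcal T.$$

*Step 1: the mean of one projection.* Write $\hat P=\hat U\hat U^\top$. Replacing $(\hat U,V)$ by $(Q\hat U,QV)$, with $Q$ orthogonal, replaces $\Pi$ by $Q\Pi Q^\top$. Signed permutations of the columns of $\hat U$ leave $\Pi$ unchanged almost surely. These two symmetries force
$$\mathbb E[\Pi\mid\hat U]=\alpha\hat P+\alpha'(I-\hat P)$$
for constants $\alpha,\alpha'\in[0,1]$.

The unit vector $V\,\mathrm{sign}(V^\top\hat u_1)/\sqrt p$ lies in the range of $\Pi$, so $\|\Pi\hat u_1\|\ge\|V^\top\hat u_1\|_1/\sqrt p$. A uniform unit vector has expected $\ell_1$ norm at least $\sqrt{2p/\pi}$. Thus $\alpha\ge2/\pi$. From $\mathrm{tr}\,\Pi\le k\le p/2$ we get
$$\alpha'\le\Big(1-\frac2\pi\Big)\frac{k}{p-k}\le\frac kp,\qquad\alpha-\alpha'\ge\frac4\pi-1>0.$$

The laws of $\hat P$ and $\Pi$ are invariant under the orthogonal maps that fix $u$. Hence
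$$\mathbb E\hat P=\Theta(k)uu^\top+\frac{k-\Theta(k)}{p-1}P_u^\perp.$$
It follows that $\mathbb E\Pi$ is a multiple of $I$ plus $\beta uu^\top$. By Lemma 1,
$$\beta=(\alpha-\alpha')\frac{p\Theta(k)-k}{p-1}\gtrsim\Theta(k),\qquad\mathbb E\,u^\top\Pi u\le\Theta(k)+\frac kp\le2\Theta(k). \tag{14}$$
So $\sum_\ell\mathbb E\Pi_\ell$ has leading eigenvector $u$ and eigengap at least $c\mathcal T$.

*Step 2: fluctuations.* Let $N=\sum_\ell(\Pi_\ell-\mathbb E\Pi_\ell)$. Then $\|N\|\le2\|Nu\|+\|P_u^\perp NP_u^\perp\|$. By independence and (14),
$$\mathbb E\|Nu\|^2\le\sum_\ell\mathbb E\|\Pi_\ell u\|^2\le2\mathcal T.$$

On $u^\perp$, write $P_u^\perp\Pi_\ell P_u^\perp=t_\ell I+D_\ell$ with $\mathrm{tr}D_\ell=0$. Then
$$0\le t_\ell\le\frac{k_\ell}{p-1}\le1,\qquad\|D_\ell\|\le1,\qquad\|D_\ell\|_F^2\le k_\ell.$$
The law of $D_\ell$ is rotation invariant, so $\mathbb ED_\ell=0$. Also $\mathrm{Var}(\sum_\ell t_\ell)\le\bar k/(p-1)\lesssim\mathcal T$. It remains to bound $D=\sum_\ell D_\ell$.

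Fix a unit vector $x\in u^\perp$, and let $g$ be an independent standard Gaussian vector in $u^\perp$. By rotation invariance and Jensen's inequality in $\|g\|^2$,
$$\mathbb Ee^{t\,x^\top D_\ell x}\le\mathbb E\exp\Big(\frac{t\,g^\top D_\ell g}{p-1}\Big)\le\exp\Big(\frac{2t^2k_\ell}{(p-1)^2}\Big),\qquad|t|\le\frac{p-1}{4}.$$
The last step uses $-\tfrac12\log(1-2s)-s\le2s^2$ for $|s|\le1/4$. Multiplying over $\ell$ and applying Chernoff's bound, we get
$$\mathbb P\Big(|x^\top Dx|>C\,\frac{\sqrt{\bar ks}+s}{p}\Big)\le2e^{-s},\qquad s>0.$$
The norm $\|D\|$ is at most twice the maximum of $|x^\top Dx|$ over a $1/4$-net of the sphere, and such a net can be chosen with at most $9^{p-1}$ points. A union bound and integration in $s$ give $\mathbb E\|D\|^2\lesssim1+\bar k/p$.

Altogether $\mathbb E\|N\|^2\lesssim1+\mathcal T$. By (F4), $\mathbb E\rho^2\lesssim(1+\mathcal T)/\mathcal T^2$. Since $\rho^2\le2$, the upper bound follows, and Theorem 1 gives the matching lower bound. ∎

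*Proof of Theorem 3.* For the lower bound, repeat Section S3 with $M_\ell=o_1^{(\ell)}$, using the second part of Lemma 3 in (13). For the upper bound, repeat the preceding proof with $k_\ell=1$ and $\Pi_\ell=\hat u_1^{(\ell)}\hat u_1^{(\ell)\top}$, for which $\alpha=1$ and $\alpha'=0$. ∎

## S5 Estimates at the spectral edge

Take $u=e_1$. The first row of $X$ is $\sqrt\lambda\,g^\top$ and the other rows form a $(p-1)\times n$ matrix $Z$, where $g$ and $Z$ are independent and standard Gaussian. Let $W=Z^\top Z/n$, with eigenvalues $\mu_1\ge\dots\ge\mu_n$. With $G=(W-z)^{-1}$, put
$$s_n(z)=\frac1n\mathrm{tr}\,G,\qquad q(z)=\frac1ng^\top Gg.$$

Set $y=(p-1)/n$, and define
$$E=(1+\sqrt y)^2,\qquad s_0=-\frac1{1+\sqrt y},\qquad a=\frac{y^{1/4}}{E},\qquad d=-s_0-\frac1\lambda.$$
The Marchenko–Pastur polynomial $\Phi(s)=zs^2+(z+1-y)s+1$ has discriminant $(z-E)(z-(1-\sqrt y)^2)$. Near $E$ its roots are therefore
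$$s_\pm(z)=s_0\pm a\sqrt{z-E}+O(|z-E|), \tag{15}$$
where the square root is the principal one.

The next lemma is a local law without logarithmic factors. Its proof is a second-moment form of the loop equation method; see Bourgade et al. (2022) for that method for $\beta$-ensembles.

**Lemma 4.** *Fix $\zeta$ with $\mathrm{Im}\,\zeta>0$, and fix $\varepsilon>0$. There are $\eta_*,C>0$, depending only on $\zeta,\varepsilon,c_0$, with the following property. For $0<\eta\le\eta_*$ and $z=E+\eta\zeta$, both $s_n(z)$ and $q(z)$ lie within $\varepsilon\sqrt\eta$ of $s_0+a\sqrt{\eta\zeta}$, except with probability at most $C/(n^2\eta^3)$.*

*Proof.* Constants in this proof may depend on $\zeta$ and $\varepsilon$. We may assume that $n^2\eta^3$ is large. Direct calculation gives
$$\sum_{i,j}Z_{ij}(ZG)_{ij}=n^2(1+zs_n),\qquad\frac{\partial s_n}{\partial Z_{ij}}=-\frac2{n^2}(ZG^2)_{ij},$$
$$\sum_{i,j}\frac{\partial(ZG)_{ij}}{\partial Z_{ij}}=n^2ys_n-n^2(1+zs_n)s_n-\mathrm{tr}(WG^2).$$
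Gaussian integration by parts against $\overline{\Phi(s_n)}$ then yields
$$\mathbb E|\Phi(s_n)|^2=-\frac1{n^2}\mathbb E\Big[\overline{\Phi(s_n)}\,\mathrm{tr}(WG^2)\Big]-\frac2{n^3}\mathbb E\Big[\overline{\Phi'(s_n)}\,\mathrm{tr}(WG\bar G^2)\Big]. \tag{16}$$

Let $D=|s_n-s_+|$ and $A=\sqrt\eta+D$. We have $\mathrm{Im}\,s_n>0$. For small $\eta_*$, (15) gives $\mathrm{Im}\,s_-\le-c\sqrt\eta$ and $|s_+-s_-|\lesssim\sqrt\eta$. Hence $|s_n-s_-|\asymp A$, and
$$|\Phi(s_n)|\asymp DA,\qquad|\Phi'(s_n)|\lesssim A,\qquad\mathrm{Im}(zs_n)\le|zs_n-Es_0|\lesssim A.$$
Moreover,
$$\sum_j\frac{\mu_j}{|\mu_j-z|^2}=\frac{n\,\mathrm{Im}(zs_n)}{\mathrm{Im}\,z}. \tag{17}$$
The two traces in (16) are thus $O(nA/\eta)$ and $O(nA/\eta^2)$, so
$$\mathbb ED^2A^2\lesssim\frac{\mathbb EDA^2}{n\eta}+\frac{\mathbb EA^2}{(n\eta)^2}.$$
By Young's inequality, $\mathbb ED^2A^2\lesssim\mathbb EA^2/(n\eta)^2$. Since $A^2\ge\eta$, this implies
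$$\eta\,\mathbb ED^2\lesssim\frac{\eta+\mathbb ED^2}{(n\eta)^2}.$$
As $n^2\eta^3$ is large, we conclude that $\mathbb ED^2\lesssim(n\eta)^{-2}$. Markov's inequality and (15) prove the claim for $s_n$, with $\varepsilon/2$ in place of $\varepsilon$.

Given $Z$, the difference $q-s_n$ has the law of $n^{-1}\sum_j(g_j^2-1)/(\mu_j-z)$. On the event just obtained,
$$\mathbb E\big[|q-s_n|^4\mid Z\big]\lesssim\Big(\frac{\mathrm{Im}\,s_n}{n\,\mathrm{Im}\,z}\Big)^2\lesssim\frac1{n^2\eta}.$$
A second application of Markov's inequality completes the proof. ∎

**Lemma 5.** *There is a constant $\eta_*\in(0,1/10]$ such that, for each $0<\eta\le\eta_*$, the following hold on an event $\mathcal E(\eta)$ of probability at least $1-C/(n^2\eta^3)$.*

*(a) $\mu_1\le E+\eta/2$, and at least $cn\eta^{3/2}$ of the $\mu_j$ satisfy $\mu_j\ge E-5\eta$.*

*(b) At $z=E+i\eta$, we have $\mathrm{Im}\,q\asymp\sqrt\eta$, $\ |1+\lambda q|^2\asymp d^2+\eta$ and $\mathrm{Im}(zs_n)\lesssim\sqrt\eta$.*

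*(c) $a\sqrt\eta/2\le q(E+\eta)-s_0\le2a\sqrt\eta$.*

*Proof.* Apply Lemma 4 with a small constant $\varepsilon$ at $\zeta=i$, $2i$ and $1+i\varepsilon$. Intersect the three events with $\{\mu_1\le E+\eta/2\}$, whose complement is controlled by (F2).

For (a), put
$$F(\eta)=\frac1n\sum_j\frac1{(\mu_j-E)^2+\eta^2}=\frac{\mathrm{Im}\,s_n(E+i\eta)}{\eta}.$$
Then $F(\eta)=(a/\sqrt2+O(\varepsilon))\eta^{-1/2}$ and $F(2\eta)=(a/2+O(\varepsilon))\eta^{-1/2}$, so $F(2\eta)\le\frac34F(\eta)$. A term with $|\mu_j-E|>5\eta$ keeps at least $7/8$ of its value when $\eta$ is doubled. Such terms therefore contribute at most $\frac67F(\eta)$. Each remaining term is at most $1/(n\eta^2)$, so there are at least $n\eta^2F(\eta)/7$ of them.

For (b), note that $\lambda^{-1}+q=-d+(q-s_0)$ and $|q-s_0|\asymp\mathrm{Im}\,q\asymp\sqrt\eta$. The bound on $\mathrm{Im}(zs_n)$ follows from $|s_n-s_0|\lesssim\sqrt\eta$.

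For (c), let $z'=E+\eta+i\varepsilon\eta$. By (a), $|\mu_j-z'|\le2|\mu_j-E-\eta|$ for all $j$. Hence
$$|q(E+\eta)-q(z')|\le2\,\mathrm{Im}\,q(z')=O(\varepsilon)\sqrt\eta.$$
Since $q(z')=s_0+(a+O(\varepsilon))\sqrt\eta$, the claim follows. ∎

## S6 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* By (8), it suffices to treat integer $k$. Put $x=k/p\ge1/p$. We have $d=b\,\delta+O(1/p)$ for some $b\asymp1$, so the right side of (5) is comparable to
$$H=d_++\frac{x}{d^2+x^{2/3}}.$$
Note that $x\lesssim H\lesssim1$, and that $H\asymp d+x^{1/3}$ when $d\ge0$.

*Step 1: the spectral measure of $u$.* The nonzero eigenvalues of $S$ are those of $W+\lambda gg^\top/n$, whose eigenvalues interlace the $\mu_j$. The Sherman–Morrison formula gives
$$\sum_j\frac{\hat\lambda_jw_j}{\hat\lambda_j-z}=1-\frac1{1+\lambda q(z)}. \tag{18}$$
On $(\mu_1,\infty)$ the function $q$ is increasing and $q'$ is decreasing. Almost surely $\hat\lambda_1$ is the unique solution there of $q=-1/\lambda=s_0+d$. Comparing residues in (18) gives
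$$\hat\lambda_1w_1=\frac1{\lambda q'(\hat\lambda_1)}. \tag{19}$$

Define
$$f_\eta(t)=\frac{t\eta^2}{(t-E)^2+\eta^2},\qquad h(\eta)=\frac{\eta^{3/2}}{d^2+\eta}.$$
Take imaginary parts in (18) at $z=E+i\eta$. By Lemma 5(b),
$$\sum_jw_jf_\eta(\hat\lambda_j)\asymp h(\eta)\qquad\text{on }\mathcal E(\eta). \tag{20}$$

*Step 2: the upper bound.* Let $\eta_0=C_1(x^{2/3}+d_+^2)$ with $C_1$ large, so that $h(\eta_0)\lesssim H$. If $\eta_0>\eta_*$, then $H\gtrsim1$ and there is nothing to prove.

Otherwise let $\eta\in[\eta_0,\eta_*]$. On $\mathcal E(\eta)$, Lemma 5(a) gives $\hat\lambda_k\ge\mu_k\ge E-5\eta$. Lemma 5(c) gives $q(E+\eta)\ge s_0+d$, so $\hat\lambda_1\le E+\eta$. Since $f_\eta\gtrsim1$ on $[E-5\eta,E+\eta]$, estimate (20) shows that $\sum_{j\le k}w_j\lesssim h(\eta)$ on $\mathcal E(\eta)$.

Put $\eta_i=4^i\eta_0$ for $0\le i\le I$, where $I$ is the largest index with $\eta_I\le\eta_*$. Apply the last bound at the first $i$ for which $\mathcal E(\eta_i)$ occurs. For $i\ge1$, this index equals $i$ with probability at most $\mathbb P(\mathcal E(\eta_{i-1})^c)\lesssim64^{-i}$. The probability that none of the events occurs is at most $\mathbb P(\mathcal E(\eta_I)^c)\lesssim n^{-2}$. As $h(\eta_i)\le8^ih(\eta_0)$,
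$$\Theta(k)\lesssim h(\eta_0)\sum_{i\ge0}8^{-i}+n^{-2}\lesssim H.$$

*Step 3: the lower bound from the edge.* Let $\eta=C_2x^{2/3}$, with $C_2$ so large that the failure probability in Lemma 5 is at most $1/2$. If $\eta>\eta_*$, then $\Theta(k)\ge x\gtrsim1\gtrsim H$, and the proof is complete.

Otherwise, note that $f_\eta$ is unimodal on $[0,\infty)$, vanishes at zero and is bounded by $E+1$. Interlacing changes the sum of a function over the eigenvalues by at most its total variation. So by (17) and Lemma 5(b), on $\mathcal E(\eta)$,
$$\sum_jf_\eta(\hat\lambda_j)\le\sum_jf_\eta(\mu_j)+2(E+1)\le C_3k$$
for a constant $C_3\ge E+1$.

The event $\mathcal F=\{\sum_jf_\eta(\hat\lambda_j)\le C_3k\}$ contains $\mathcal E(\eta)$ and depends only on $\Lambda$. On $\mathcal F$, the numbers $f_\eta(\hat\lambda_j)/C_3$ are admissible in (6) with $t=k$. Hence, by (20),
$$C_3\Theta(k)\ge\mathbb E\Big[\mathbf 1_{\mathcal F}\sum_j\gamma_jf_\eta(\hat\lambda_j)\Big]=\mathbb E\Big[\mathbf 1_{\mathcal F}\sum_jw_jf_\eta(\hat\lambda_j)\Big]\gtrsim h(\eta)\asymp\frac{x}{d^2+x^{2/3}}. \tag{21}$$

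*Step 4: the lower bound from the outlier.* It remains to show that $\Theta(k)\gtrsim d$ when $d>0$. Let $\eta=c_1d^2$, with $c_1$ so small that $\eta\le\eta_*$ and $2a\sqrt\eta<d$. Choose $C_4$ so that $d\ge C_4p^{-1/3}$ implies $\mathbb P(\mathcal E(\eta))\ge3/4$. If $d<C_4p^{-1/3}$, then $d\lesssim x^{1/3}$ and (21) suffices.

Otherwise, on $\mathcal E(\eta)$, Lemma 5(c) gives $q(E+\eta)<s_0+d$, so $\hat\lambda_1>E+\eta$. For $\mu\le E+\eta/2$ we have $(\mu-E)^2+\eta^2\le5(E+\eta-\mu)^2$. Therefore
$$q'(\hat\lambda_1)\le q'(E+\eta)\le\frac{5\,\mathrm{Im}\,q(E+i\eta)}{\eta}\lesssim\frac1d.$$
By (F1), $\hat\lambda_1\le C$ with probability at least $3/4$. So (19) gives $w_1\gtrsim d$ with probability at least $1/2$, and $\Theta(k)\ge\mathbb Ew_1\gtrsim d$. ∎

*Proof of Corollary 1.* Theorem 4 with $k=B/p$ gives $\Theta(B/p)\asymp1/m_*$, and Theorem 2 then gives (a).

For (b), we have $m\mathcal R\asymp\min\{m,m_*\}$ and
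$$\delta_++B/p^2\lesssim1/m_*\lesssim\delta_++(B/p^2)^{1/3}.$$

For (c), Theorem 1 shows that $\mathcal R\le\varepsilon$ requires $\mathcal T\gtrsim1/\varepsilon$, while (8) gives $\mathcal T\le\vartheta^2\sum_\ell B_\ell/p$. Conversely, by Theorem 2 it suffices that $\lceil C/(\varepsilon\vartheta^2)\rceil$ machines send $p$ bits each. Finally, Theorem 4 gives $\vartheta^2\asymp p^{-1/3}$ when $|\delta|\le p^{-1/3}$. ∎

## References

Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21.

Bhaskara, A. and Wijewardena, P. M. (2019). On distributed averaging for stochastic k-PCA. *NeurIPS*.

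Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. (2016). On the principal components of sample covariance matrices. *Probab. Theory Related Fields* 164.

Bourgade, P., Mody, K. and Pain, M. (2022). Optimal local law and central limit theorem for β-ensembles. *Comm. Math. Phys.* 390.

Boutsidis, C., Woodruff, D. P. and Zhong, P. (2016). Optimal principal component analysis in distributed and streaming models. *STOC*.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.* 52.

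Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. *Ann. Statist.* 47.

Garber, D., Shamir, O. and Srebro, N. (2017). Communication-efficient algorithms for distributed stochastic principal component analysis. *ICML*.

Ledoux, M. and Rider, B. (2010). Small deviations for beta ensembles. *Electron. J. Probab.* 15.

Li, W., Li, Z., Wang, S., Yin, Y. and Zhu, J. (2025). Debiased distributed PCA under high dimensional spiked model. arXiv:2505.22015.

Li, Z., Zhang, X. and Zhou, W. (2025). Few-round distributed principal component analysis: closing the statistical efficiency gap by consensus. arXiv:2503.03123.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.

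Raginsky, M. (2016). Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels. *IEEE Trans. Inform. Theory* 62.

Rahmani, M. R., Yassaee, M. H. and Aref, M. R. (2025). Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.

Vargaftik, S., Ben-Basat, R., Portnoy, A., Mendelson, G., Ben-Itzhak, Y. and Mitzenmacher, M. (2021). DRIVE: one-bit distributed mean estimation. *NeurIPS*.

Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102.

Zhang, Y., Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*.
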